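# Marginal Screening for Exact Selection of the Inputs of a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection for high-dimensional nonlinear systems usually begins with marginal screening. Its theory assumes that every relevant variable is marginally dependent on the response, which is false for general regression functions. We prove that, for independent Gaussian or bounded continuous inputs, it is true for every one-hidden-layer tanh network, whatever the width and the weights. For correlated Gaussian inputs it is true once each input is replaced by its residual on the others. The conclusion survives unknown monotone transformations of the response and unobserved subgroups that follow different networks. We then show that (i) for networks of bounded size, a rank statistic recovers the relevant variables exactly from $O(\log P)$ observations of $P$ inputs, at a screening cost linear in $P$; (ii) for bounded-degree networks with $H$ hidden units and standard normal inputs, order $H^2\log P$ observations suffice, up to a logarithm of $H$; and (iii) for a binary response, screening groups of $\lfloor\log_2H\rfloor+1$ variables is always sufficient and sometimes necessary. No identifiability, genericity or marginal signal condition is assumed.

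**Keywords:** Feed-forward Neural Network; Genetic Heterogeneity; Nonlinear Variable Selection; Statistical Query; Sure Independence Screening

## 1 Introduction

Pharmacogenomic studies record the expression of tens of thousands of genes on a few hundred cell lines and ask which genes govern the response to a drug. Genes act jointly and nonlinearly. The task is therefore one of variable selection for a nonlinear system whose dimension $P$ far exceeds the sample size $n$.

Liang, Li and Zhou (2018) modeled the system by a network with one tanh hidden layer and selected variables by posterior inclusion probabilities. Their selection theorem rests on an identifiability condition, their (15), which requires that the posterior near the true density already favor the true structure. To make the computation feasible, they first reduced 18,926 genes to about 80 by testing each gene for independence of the response. They named three ways in which such an analysis could miss a gene: the screening step, the transformation of the response, and hidden subgroups of cell lines.

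The first of these is the standard objection to marginal screening. A variable can matter greatly and still be independent of the response, as in a parity function. Finding $s$ such variables is believed to require $P^{\Omega(s)}$ operations. Since neural networks approximate all continuous functions, one would expect them to inherit this difficulty.

In this paper we show that they do not. Under Gaussian or independent bounded designs, no choice of weights can hide an input of a one-hidden-layer tanh network from a univariate independence test. Transformations and subgroups cannot hide it either. Exact selection in this model is thus possible at the optimal order $n\asymp\log P$, with a power of $P$ in the running time that depends on neither the width nor the number of relevant variables. For a binary response the power must grow with the width, and we determine the required screening order exactly.

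Section 2 reviews earlier work. Section 3 states the results on marginal dependence, and Section 4 turns them into selection procedures. Section 5 gives examples that mark the limits of the theory, and Section 6 discusses what remains open. Proofs are in the Supplementary Material that follows.

## 2 Screening and Selection for High-Dimensional Nonlinear Systems

Sure independence screening was introduced by Fan and Lv (2008). Model-free versions include those of Li, Zhong and Zhu (2012) and Xue and Liang (2017). Their guarantees assume a lower bound on the marginal signal of each relevant variable. Paré et al. (2010) and Kong et al. (2017) used conditional variances or squared responses to expose pairwise interactions. Fan et al. (2015) screened after transforming by the precision matrix. Our procedures combine these devices with the statistic of Blum, Kiefer and Rosenblatt (1961). What is new is the proof that the signal is always present.

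For neural networks, Sun, Song and Liang (2022) extended the Bayesian theory to deep architectures and retained the identifiability condition. Dinh and Ho (2020) proved selection consistency for analytic networks in fixed dimension. Li, Wang and Ding (2023) treated ReLU networks in high dimension under conditions on the weights. Both results concern minimizers of nonconvex criteria. For general smooth functions of a bounded number of variables, Comminges and Dalalyan (2012) attained $n\asymp\log P$ by searching over subsets.

In learning theory, Joshi, Misiakiewicz and Srebro (2024) showed that the statistical query cost of support recovery is $P^{k}$, with $k$ determined by the subsets of variables that are detectable. Goel et al. (2020) constructed sigmoid networks on which methods linear in the response need $P^{\Omega(\log H)}$ queries. Nonlinear use of the response removes such barriers under Gaussian designs for polynomials and ReLU networks (Chen and Meka, 2020; Chen, Klivans and Meka, 2021; Damian, Lee and Bruna, 2025). Those arguments rely on polynomial growth or on linear pieces, and tanh units have neither. For tanh networks, the comparable guarantees known to us require generic or linearly independent weight vectors, as in Zhong et al. (2017). In the terminology of Joshi et al., Theorem 1 below says that the leap and cover exponents of every nonconstant one-hidden-layer tanh network equal one.

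Fefferman (1994) and Vlačić and Bölcskei (2021) used the complex poles of tanh to identify a network from its full input–output map. We borrow that idea. The difficulty here is that all inputs but one are integrated out, which smooths the poles away.

## 3 Marginal Dependence in Feed-forward Neural Networks

### 3.1 The Model

A *network* is a function

$$\mu(x)=b_0+\beta'x+\sum_{h=1}^H a_h\tanh(b_h+w_h'x),\qquad x\in\mathbb R^P. \tag{1}$$

The entries of $\beta$ are the shortcut weights. Sigmoid hidden units give the same class. Input $j$ *feeds* unit $h$ if $w_{hj}\ne0$.

The regression model is

$$Y=\mu_K(X)+\epsilon. \tag{2}$$

Here $K$ is an unobserved subgroup label taking finitely many values $k$ with probabilities $\pi_k>0$, and each $\mu_k$ is a network. The variables $X,K,\epsilon$ are independent, and the law of $\epsilon$ is arbitrary. The classification model has a single subgroup:

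$$\Pr(Y=1\mid X)=\sigma(\mu(X)),\qquad \sigma(u)=1/(1+e^{-u}). \tag{3}$$

Input $j$ is *relevant* if some $\mu_k$ depends on $x_j$, and $S$ denotes the set of relevant inputs. We assume one of two designs.

**(A1)** $X$ is Gaussian with a nonsingular covariance matrix $\Sigma$.

**(A2)** The $X_j$ are independent and supported on $[-1,1]$, with densities bounded away from zero there.

The *importance* $I_j=E\operatorname{Var}\{\mu_K(X)\mid X_{-j},K\}$ is positive exactly when $j\in S$. Let

$$R_j=X_j-E(X_j\mid X_{-j}).$$

Under either design $R_j$ is independent of $X_{-j}$. For independent inputs it is just $X_j$, centered.

### 3.2 Regression

**Theorem 1.** *Assume model (2) and either (A1) or (A2).*

*(i) $Y$ is independent of $R_j$ if and only if $j\notin S$.*

*(ii) Suppose that (A1) holds, that there are no shortcuts, and that $E\epsilon^2<\infty$. Then $E\{(Y-y_0)^2\mid R_j\}$ is nonconstant for every $j\in S$ and every real $y_0$. In particular, $R_j$ changes the conditional mean or the conditional variance of $Y$.*

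**Remarks:**

1. Part (i) is unaffected by an injective transformation of $Y$. The proof also allows any bounded function of $X_{-j}$ to be added to each $\mu_k$. Only the route through which input $j$ acts has to be a network.

2. Under (A1) the same proof applies to the raw input. It shows that $Y$ is independent of $X_j$ only when every $\mu_k$ is constant in the direction $\Sigma e_j$, where $e_j$ is the $j$th unit vector. This is the cancellation already present in linear regression. Nonlinearity adds no other.

3. The mechanism is that $\tanh(u+i\pi/2)=\coth u$ is real for real $u$. The leading singularities of even powers of a network are therefore positive and cannot cancel in an average. Under (A2) we reach them by analytic continuation. Under (A1) we read them off from the growth of the coefficients of an asymptotic series.

### 3.3 Classification

**Theorem 2.** *Assume model (3) and either (A1) or (A2). Let $H\ge1$ and $q=\lfloor\log_2H\rfloor$.*

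*(i) If $j\in S$ feeds at most $H$ hidden units, there is a set $A\not\ni j$ with $|A|\le q$ such that $(Y,X_A)$ is not independent of $R_j$.*

*(ii) Let the inputs be independent standard normal or uniform on $[-1,1]$, with $P>q$. There is a network with at most $H$ hidden units and a relevant input for which no set with $|A|<q$ has this property.*

*(iii) In the setting of (ii), suppose a deterministic algorithm sees the data only through expectations of $[-1,1]$-valued functions of $(X,Y)$, chosen adaptively and each returned with error at most $\tau$. If it recovers $S$ for every placement of the inputs of that network, it needs at least $\tau^2\{\binom{P-1}{q}-1\}$ queries.*

For the widths used by Liang, Li and Zhou (2018), pairs therefore suffice when $H=3$, and triples suffice when $H=5$ or $7$.

## 4 The Screening Algorithm and Its Consistency

### 4.1 Residual Screening

Put $q=0$ for regression and $q=\lfloor\log_2H\rfloor$ for classification. Define

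$$D_j=\max_{A\not\ni j,\ |A|\le q}\ \sup_{y,u,t}\big|\operatorname{Cov}\{1(Y\le y,\,X_A\le u),\ 1(R_j\le t)\}\big|. \tag{4}$$

For positive integers $H,B$ and $\delta>0$, let $\mathcal M(H,B,\delta)$ consist of the models (2) and (3), in any dimension $P\ge2$, that satisfy the following conditions.

- There are at most $B$ subgroups, each network has at most $H$ hidden units, and together they use at most $B$ inputs.
- All weights and biases lie in $[-B,B]$, $E\epsilon^2\le B$, and $I_j\ge\delta$ for $j\in S$.
- Either (A2) holds with densities in $[1/B,B]$, or (A1) holds with $EX=0$, $\operatorname{Var}X_j\le B$, $\operatorname{Var}R_j\ge1/B$ and $\|\gamma_j\|_1\le B$ for all $j$. Here $E(X_j\mid X_{-j})=\gamma_j'X_{-j}$.

The equicorrelated design simulated by Liang, Li and Zhou (2018) meets the last condition with $B=4$.

Given $n$ independent observations, write $\varepsilon_n=\{\log(nP)/n\}^{1/2}$ and proceed as follows.

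a. If the inputs are known to be independent, set $\hat R_j=X_j$. Otherwise, on the first half of the sample, take $\lceil\sqrt n\rceil$ Frank–Wolfe steps for the least squares regression of $X_j$ on $X_{-j}$ over $\|\gamma\|_1\le B$. Set $\hat R_j=X_j-\hat\gamma_j'X_{-j}$.

b. On the second half, compute the empirical version $\hat D_j$ of (4), with $\hat R_j$ in place of $R_j$.

c. Select $\hat S=\{j:\hat D_j>\varepsilon_n^{1/4}\}$.

By cumulative sums over ranks, step b takes $O(n^{q+2}P^{q+1})$ operations, which is $O(n^2P)$ for regression. Estimating the residuals, when needed, adds $O(n^{3/2}P^2)$.

### 4.2 Consistency of Variable Selection

Lemma 1 supplies the condition that screening theory ordinarily assumes.

**Lemma 1.** *There is $\kappa=\kappa(H,B,\delta)>0$ such that, throughout $\mathcal M(H,B,\delta)$, $D_j\ge\kappa$ for $j\in S$ and $D_j=0$ for $j\notin S$.*

**Theorem 3.** *There is $C_0=C_0(H,B,\delta)$ such that, for every model in $\mathcal M(H,B,\delta)$,*

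$$\Pr(\hat S=S)\ge1-\frac1{nP}\qquad\text{whenever } n\ge C_0\log(nP).$$

**Remarks:**

1. The order $\log P$ is optimal, by Fano's inequality applied to $\mu(x)=\tanh x_j$ with $j$ unknown and standard normal noise. For classification, Theorem 2(iii) shows that statistical query methods cannot lower the exponent $q+1$ by more than one.

2. Some misspecification is allowed. Suppose the noise density is at most $B$. Replacing $\mu$ by any function $\mu^*$ with the same relevant inputs changes $D_j$ by at most $2B\,E|\mu^*-\mu|$ and leaves it zero off $S$. Theorem 3 therefore persists when $E|\mu^*-\mu|\le\kappa/(4B)$.

The next result allows the importance to decay polynomially in $n$.

**Corollary 1.** *For regression with uniform inputs and centered normal noise, and for $\delta\le1$, one may take $C_0=C_1\delta^{-a}$, where $C_1$ and $a$ depend only on $H$ and $B$.*

### 4.3 Networks of Growing Size

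Theorem 1(ii) also handles networks whose width and number of relevant inputs grow polynomially with $n$. With $\Phi$ the standard normal distribution function, let

$$\hat T_j=\sup_t\Big|\frac1n\sum_{i=1}^n(Y_i-\bar Y)^2\{1(X_{ij}\le t)-\Phi(t)\}\Big|.$$

All $P$ statistics can be computed in $O(Pn\log n)$ operations.

**Theorem 4.** *Let $X\sim N(0,I_P)$ and $Y=\mu(X)+\epsilon$, where $\epsilon$ is independent centered normal noise of variance at most $B$. Suppose $\mu$ has at most $H$ hidden units, no shortcuts, and weights and biases in $[-B,B]$. Suppose each unit has at most $B$ inputs, each input feeds at most $B$ units, and $I_j\ge\delta$ on $S$. There is $C_2=C_2(B,\delta)$ such that, whenever $n\ge C_2H^2\log(nP)$,*

$$\Pr\big[\{j:\hat T_j>(H\varepsilon_n)^{1/2}\}=S\big]\ge1-\frac1{nP}.$$

## 5 Illustrative Examples

The following examples show that exact cancellation does occur just outside the assumptions of Theorem 1.

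### 5.1 An Example with Exponential Tails

Let $Z$ be logistic, scaled so that $\tanh Z$ is uniform on $(-1,1)$. Let $t$ be the value of a second, independent input. Give two equally likely subgroups the networks $\pm W_t$, where

$$W_t=\tanh(t+Z)+\tanh Z.$$

The variable $W_t$ is increasing in $Z$. For $v=\tanh t\neq0$ and $|y|<2$, the addition formula shows that $W_t=y$ exactly when

$$\tanh Z=\frac{vy-2+\sqrt{4-4v^2+v^2y^2}}{2v}.$$

The values at $y$ and $-y$ differ by $y$. Hence $\Pr(|W_t|\le y)=y/2$ for $0\le y\le2$, and the same clearly holds at $t=0$. The output is thus uniform on $(-2,2)$ for every $t$, and a relevant input is independent of $Y$. Theorem 1 does not extend to all smooth log-concave designs.

### 5.2 An Example with a Shortcut

Let $Z$ be standard normal, and give two equally likely subgroups the networks $\pm\{\tanh(t+Z)+Z/2\}$. The mean is zero for every $t$. By Stein's identity, the second moment is

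$$E\tanh^2(t+Z)+E\operatorname{sech}^2(t+Z)+\tfrac14=\tfrac54.$$

So Theorem 1(ii) fails with shortcuts, although part (i) holds.

### 5.3 An Example with ReLU Units

Let $X_1,\dots,X_s$ be independent and uniform on $[-1,1]$. The distance from $X_1+\dots+X_s$ to the nearest even integer is a ReLU network with $2s$ hidden units. It is independent of any $s-1$ inputs, because the remaining input is uniform modulo 2. Theorem 1 is therefore false for ReLU units.

Tanh networks approximate this function uniformly. Hence, for small fixed $\delta$, the constant $\kappa$ of Lemma 1 must tend to zero as $H$ and $B$ grow.

## 6 Discussion

For one-hidden-layer tanh networks with a continuous response, screening alone solves the selection problem. Posterior simulation, if wanted for prediction or uncertainty, can then be confined to the selected inputs. The results also bear on study design. Recording a drug response as sensitive or resistant, according to (3), can raise the exponent of $P$ from 1 to about $\log_2H$.

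Three limitations should be stated. First, the constants come from compactness and are not explicit, so the results do not say how many observations a particular study needs. Second, we bypass the identifiability condition of Liang, Li and Zhou (2018) and do not verify it for their unscreened posterior. Third, the proofs use the single hidden layer. Deeper networks have poles with complex residues, and we do not know whether they can hide an input.

## Supplementary Material

### S.1 Networks with Constant Moments

**Lemma 2.** *Let $Z\in\mathbb R^d$ be standard normal, or be supported on $Q=[-1,1]^d$ with a density bounded away from zero. Let $K$ be an independent finite label. Let $f_k(t,z)$ be a network in $(t,z)$ plus a bounded measurable function of $z$, and put $F_m(t)=Ef_K(t,Z)^m$.*

*If $F_1,F_2,\dots$ are all constant on an open interval, then no $f_k$ depends on $t$. If $Z$ is normal and there are no shortcuts, constancy of $F_2$ alone suffices.*

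*Proof.* Each $F_m$ is holomorphic in a strip around $\mathbb R$, since tanh is bounded on $|\operatorname{Im}u|\le\pi/4$. Constancy on an interval therefore gives constancy on $\mathbb R$. If $\beta_{k0}$ is the shortcut weight of $t$, then $F_2(t)=t^2\sum_k\pi_k\beta_{k0}^2+O(|t|)$ as $t\to\infty$. So every $\beta_{k0}$ vanishes.

Absorb the units not fed by $t$ into the bounded term. Use the oddness of tanh to make the weight of $t$ positive in the others. Then merge identical units and delete those with zero output weight. This gives

$$f_k(t,z)=g_k(z)+\beta_k'z+\sum_{h\in\mathcal H_k}a_h\tanh\frac{\alpha_h\{t-U_h(z)\}}2,\qquad U_h(z)=c_h'z+\xi_h. \tag{5}$$

Here $g_k$ is bounded, $a_h\ne0$ and $\alpha_h>0$. The index sets $\mathcal H_k$ are disjoint, and the triples $(\alpha_h,c_h,\xi_h)$ are distinct within each of them. We assume that some $\mathcal H_k$ is nonempty and derive a contradiction.

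**The bounded case.** Let $\alpha=\max_h\alpha_h$, taken over all subgroups, and call $h$ a *top unit* if $\alpha_h=\alpha$. Choose $\alpha'\in(0,\alpha)$ larger than every other $\alpha_h$. Let $t^*$ be the maximum of $U_h(z)$ over top units $h$ and $z\in Q$.

The functions $f_k(\cdot,z)$ are holomorphic on the connected open set

$$\Omega=\{|\operatorname{Im}t|<\pi/\alpha\}\cup\{\operatorname{Re}t>t^*,\ |\operatorname{Im}t|<\pi/\alpha'\},$$

and they are locally bounded there, uniformly in $z\in Q$. Thus each $F_m$ is constant on $\Omega$. By its power series, so is $E\cosh\{\eta f_K(t,Z)\}$ for each $\eta>0$.

Take $t_\tau=t^*+\tau+i\pi/\alpha$ with $\tau>0$. At this point a top unit equals $a_h\coth\{\alpha(t^*+\tau-U_h)/2\}$, which is real. All other terms of (5) are bounded uniformly in $\tau$ and $z$. We can therefore fix $\eta>0$ so that $\eta|\operatorname{Im}f_k(t_\tau,z)|\le\pi/3$ always. Since $\operatorname{Re}\cosh(x+iy)=\cosh x\cos y$, it follows that

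$$\sup_{\tau>0}E\cosh\{\eta\operatorname{Re}f_K(t_\tau,Z)\}<\infty. \tag{6}$$

Choose $k$ and $z^*\in Q$ for which $J=\{\text{top }h\in\mathcal H_k:U_h(z^*)=t^*\}$ is nonempty. The vectors $c_h$, $h\in J$, are distinct, and $c_h'v\le0$ for $v\in Q-z^*$. For $\tau\le1$ the point $z^*+\tau v$ lies in $Q$. As $\tau\downarrow0$, the units of $\mathcal H_k$ outside $J$ stay bounded at these points. So, uniformly in $v\in Q-z^*$,

$$\tau\operatorname{Re}f_k(t_\tau,z^*+\tau v)\longrightarrow\frac2\alpha\sum_{h\in J}\frac{a_h}{1-c_h'v}.$$

The limit is a nonzero rational function. Indeed, on a line $v=su$ with the numbers $c_h'u$ distinct, the functions $1/(1-s\,c_h'u)$ are linearly independent. The limit is therefore bounded away from zero on some ball in $Q-z^*$.

Consequently there is $\eta_1>0$ such that $\Pr\{|\operatorname{Re}f_K(t_\tau,Z)|\ge\eta_1/\tau\}\ge\eta_1\tau^d$ for small $\tau$. Since $\tau^d\cosh(\eta\eta_1/\tau)\to\infty$, this contradicts (6).

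**The Gaussian case.**

*Step 1: an expansion at infinity.* For all real $u$ and integers $L\ge1$,

$$\Big|\tanh(u/2)-1-2\sum_{l=1}^L(-1)^le^{-lu}\Big|\le2e^{-(L+1)u}.$$

All exponential moments of $Z$ are finite. By Hölder's inequality, $F_m(t)$ therefore has an asymptotic expansion $\sum_\lambda\Psi_m(\lambda)e^{-\lambda t}$ as $t\to\infty$, over a locally finite set of exponents $\lambda\ge0$. If $F_m$ is constant, then $\Psi_m(\lambda)=0$ for all $\lambda>0$.

Put $V_k(z)=g_k(z)+\beta_k'z+\sum_{h\in\mathcal H_k}a_h$. Expanding the $m$th power and shifting the Gaussian measure gives, for $\lambda>0$,

$$\Psi_m(\lambda)=\sum_k\pi_k\sum_{r=1}^m\binom mr\sum_{h_1,\dots,h_r\in\mathcal H_k}\ \sum_{l}\ \prod_{i=1}^r\{2a_{h_i}(-1)^{l_i}\}\ e^{\lambda^2|\bar c|^2/2+\lambda\bar\xi}\ EV_k(Z+\lambda\bar c)^{m-r}. \tag{7}$$

The innermost sum runs over positive integers $l_1,\dots,l_r$ with $\sum_il_i\alpha_{h_i}=\lambda$. The weights $\theta_i=l_i\alpha_{h_i}/\lambda$ sum to one, and $\bar c=\sum\theta_ic_{h_i}$, $\bar\xi=\sum\theta_i\xi_{h_i}$. That sum has $O(\lambda^{r-1})$ terms, and the last expectation is $O(\lambda^{m-r})$ uniformly over them.

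*Step 2: the dominant units.* Let $(s^2,\xi)$ be the lexicographic maximum of $(|c_h|^2,\xi_h)$ over all units, and call the units attaining it *leading*. The exponential in (7) equals $e^{\lambda^2s^2/2+\lambda\xi-\Delta}$, where

$$\Delta=\sum_i\theta_i\Big\{\frac{\lambda^2}2(s^2-|c_{h_i}|^2)+\lambda(\xi-\xi_{h_i})\Big\}+\frac{\lambda^2}2\sum_{i<i'}\theta_i\theta_{i'}|c_{h_i}-c_{h_{i'}}|^2.$$

The expression in braces is zero for a leading unit and tends to $+\infty$ for any other. Hence $\Delta\ge0$ for large $\lambda$.

Call a tuple $(h_1,\dots,h_r)$ *negligible* if its contribution to (7) is $o(\lambda^{m-1}e^{\lambda^2s^2/2+\lambda\xi})$. We claim that a tuple is negligible unless all its units are leading and have the same $c_h$. This is immediate for $r=1$. For $r\ge2$, fix $\eta>0$. Only $O(\eta\lambda^{r-1})$ terms have $\min_i\theta_i<\eta$, and on the remaining terms $\Delta\to\infty$ uniformly. Letting $\eta\downarrow0$ proves the claim.

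*Step 3: the choice of $\lambda$.* Fix one leading unit. Let $\mathcal L$ be the set of leading units whose $\alpha_h$ is a rational multiple of its own. Write $\alpha_h=n_h\omega$ for $h\in\mathcal L$, with positive integers $n_h$. Take $\lambda=N\omega$, where $N\to\infty$ through the multiples of $N_0=2\prod_{h\in\mathcal L}n_h$.

A tuple of leading units not contained in $\mathcal L$ is now negligible too. If its $\alpha_{h_i}$ have pairwise rational ratios, the equation $\sum l_i\alpha_{h_i}=N\omega$ has no solution. Otherwise two of them have an irrational ratio. The corresponding two $l_i$ are then determined by the rest, which leaves $O(\lambda^{r-2})$ terms.

Partition $\mathcal L$ into groups $G$ of units that share a subgroup $k$ and a vector $c_h=c_G$. Put $\pi_G=\pi_k$ and $\nu_G=\omega\beta_k'c_G$. Only tuples within a single group remain. For them $\Delta=0$ and

$$EV_k(Z+\lambda c_G)^{m-r}=N^{m-r}\{\nu_G^{m-r}+o(1)\}.$$

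Summed over $G^r$ and over $l$, the products in (7) give the coefficient of $u^N$ in $p_G(u)^r$, where

$$p_G(u)=-\sum_{h\in G}\frac{2a_hu^{n_h}}{1+u^{n_h}}.$$

This rational function has only simple poles, all at $N_0$th roots of unity $\zeta$. Its principal part at $\zeta$ is $\rho_{G\zeta}/(1-u/\zeta)$, where

$$\rho_{G\zeta}=\sum_{h\in G:\ \zeta^{n_h}=-1}\frac{2a_h}{n_h}$$

is **real**. These numbers are not all zero. The $n_h$ within $G$ are distinct, and at $\zeta=\exp(i\pi/\max_Gn_h)$ exactly one unit contributes.

Since $\zeta^N=1$, partial fractions show that the coefficient of $u^N$ in $p_G^r$ is $N^{r-1}\{\sum_\zeta\rho_{G\zeta}^r/(r-1)!+o(1)\}$. Divide (7) by $N^{m-1}e^{\lambda^2s^2/2+\lambda\xi}$ and let $N\to\infty$. Whenever $F_m$ is constant, we obtain

$$\sum_{G,\zeta}\pi_G\sum_{r=1}^m\binom mr\nu_G^{m-r}\frac{\rho_{G\zeta}^r}{(r-1)!}=0. \tag{8}$$

*Step 4: positivity.* Without shortcuts, every $\nu_G$ is zero. Then (8) with $m=2$ reads $\sum\pi_G\rho_{G\zeta}^2=0$, a contradiction.

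In general, multiply (8) by $x^{-m-1}$ and sum over $m\ge1$. For large $|x|$ the series converges absolutely. Using $\sum_{m\ge r}\binom mr\nu^{m-r}x^{-m-1}=(x-\nu)^{-r-1}$, we get

$$\sum_{G,\zeta}\frac{\pi_G\,\rho_{G\zeta}}{(x-\nu_G)^2}\exp\Big(\frac{\rho_{G\zeta}}{x-\nu_G}\Big)=0.$$

By analytic continuation, this holds for all complex $x$ other than the $\nu_G$. At any such excluded point $\nu$, the Laurent coefficient of $(x-\nu)^{-3}$ is $\sum_{G:\nu_G=\nu}\sum_\zeta\pi_G\rho_{G\zeta}^2$. So every $\rho_{G\zeta}$ vanishes, again a contradiction. ∎

### S.2 Proof of Theorem 1

If $j\notin S$, then $Y$ is a function of $(X_{-j},K,\epsilon)$ and is independent of $R_j$.

For the converse under (A2), take $t=x_j$ and $Z=X_{-j}$. Under (A1), write $X=R_je_j+EX+\Lambda Z$, with $Z$ standard normal and independent of $R_j$, and put $f_k(t,z)=\mu_k(te_j+EX+\Lambda z)$. This affine map is onto $\mathbb R^P$ because $\Sigma$ is nonsingular. In both cases, $j\in S$ exactly when some $f_k$ depends on $t$.

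Suppose $Y$ is independent of $R_j$. Then $f_K(t,Z)+\epsilon$ has the same law for almost all $t$ in an interval. The characteristic function of $\epsilon$ is nonzero near the origin. So the characteristic functions of the variables $f_K(t,Z)$ agree near the origin, and their moments agree. By continuity every $F_m$ is constant on the interval, and Lemma 2 gives $j\notin S$.

For (ii), note that

$$E\{(Y-y_0)^2\mid R_j=t\}=E\{f_K(t,Z)+E\epsilon-y_0\}^2+\operatorname{Var}\epsilon,$$

and apply the last assertion of Lemma 2. ∎

### S.3 Proof of Theorem 2

(i) Merge units that agree up to sign, and delete those with zero output weight. If $j$ now feeds no unit, then $\beta_j\neq0$ and $E(Y\mid R_j=t)$ is strictly monotone, so $A=\emptyset$ works. Otherwise arrange that $w_{hj}>0$ for each unit fed by $j$, and put $c_h=w_h/w_{hj}$ for those units.

*Isolating one direction.* Distinct vectors $c_h$ have distinct signatures $\{\operatorname{Cov}(c_h'X,X_l)\}_{l\ne j}$. This is because their $j$th entries agree and $\operatorname{Cov}(X_{-j})$ is nonsingular. We use the halving argument familiar from witness sets (see Kushilevitz et al., 1996). While at least two distinct vectors remain, choose a coordinate $l$ where their signatures differ, and keep those with the least frequent value there.

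After at most $q$ steps a single vector $c^*$ remains. Let $A$ be the set of coordinates used, and let $L=\operatorname{Cov}(X,X_A)\operatorname{Cov}(X_A)^{-1}$. Then $L'(c_h-c^*)\ne0$ whenever $c_h\ne c^*$.

Under either design, $X=R_je_j+LX_A+Z$ with $R_j,X_A,Z$ independent. The function

$$M(t,u)=E\sigma\{\mu(te_j+Lu+Z)\}$$

is real analytic. Indeed, small imaginary parts of $(t,u)$ keep $|\operatorname{Im}\mu|\le\pi/2$ uniformly in $Z$, and $|\sigma|\le1$ on that strip. Suppose $(Y,X_A)$ is independent of $R_j$. Then $M$ is free of $t$ on an open set, and hence everywhere.

*Saturating the other units.* Choose $u_0$ such that $(c_h-c^*)'Lu_0\ne0$ whenever $c_h\ne c^*$. Put $v=Lu_0-(c^{*\prime}Lu_0)e_j$, with $v=0$ if $A$ is empty. Then $c_h'v=0$ exactly when $c_h=c^*$. After changing the sign of $u_0$ if necessary, we have $\beta'v\le0$.

For each $T$, the quantity $E\sigma\{\mu(te_j+Tv+Z)\}$ is free of $t$. As $T\to\infty$,

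$$\mu(te_j+Tv+Z)-T\beta'v\longrightarrow V+\beta_jt+p(t+U),$$

where $U=c^{*\prime}Z$, $V$ is $\beta'Z$ plus a bounded function of $Z$, and

$$p(s)=\sum_{h:\,c_h=c^*}a_h\{\tanh(w_{hj}s+b_h)-1\}.$$

If $\beta'v=0$, put $\psi=\sigma$. If $\beta'v<0$, put $\psi=\exp$, multiply by $e^{-T\beta'v}$, and use $e^{b}\sigma(x-b)\uparrow e^x$ as $b\to\infty$. In both cases dominated convergence shows that

$$E\psi\{V+\beta_jt+p(t+U)\}\quad\text{is free of }t. \tag{9}$$

This constant is positive. So $\beta_j=0$, since otherwise letting $\beta_jt\to-\infty$ would give zero. Letting $t\to\infty$ then identifies the constant as $E\psi(V)$.

*The surviving term.* The function $p$ is not identically zero. A unit with the largest $w_{hj}$ has a pole at $(i\pi/2-b_h)/w_{hj}$ that no other unit in the sum shares. For large $s$, $p$ is a convergent series of decaying exponentials. Hence $p(s)\sim ae^{-\lambda s}$ for some $a\ne0$ and $\lambda>0$. As $p$ is bounded, $|p(s)|\le Ce^{-\lambda s}$ on all of $\mathbb R$. Dominated convergence gives

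$$e^{\lambda t}\big[E\psi\{V+p(t+U)\}-E\psi(V)\big]\longrightarrow aE\{\psi'(V)e^{-\lambda U}\}\ne0,$$

which contradicts (9).

(ii) We adapt the alternating sum of Goel et al. (2020). For $J\subset\{2,\dots,P\}$ with $|J|=q$, let

$$\mu_J(x)=\sum_{s\in\{\pm1\}^J}\Big(\prod_{l\in J}s_l\Big)\tanh\Big(x_1+\sum_{l\in J}s_lx_l\Big).$$

This network has $2^q\le H$ units. Its mixed derivative in $x_J$ at $x_J=0$ is $2^q\tanh^{(q)}(x_1)$, so $S=\{1\}\cup J$. It is odd in each $x_l$ with $l\in J$. If $|A|<q$, some such $l$ lies outside $A$. Symmetry then gives $\Pr(Y=1\mid X_1,X_A)=1/2$, so $(Y,X_A)$ is independent of $X_1$.

(iii) This is the argument of Blum et al. (1994). The functions $u_J=2\sigma(\mu_J)-1$ are orthogonal by oddness and have norm at most one. Write a query as $\phi_0(X)+(2Y-1)\phi_1(X)$, with $|\phi_1|\le1$. Its expectation under $\mu_J$ is $E\phi_0+E(\phi_1u_J)$.

By Bessel's inequality, the answer $E\phi_0$ is valid for all but at most $\tau^{-2}$ sets $J$. An algorithm that always receives this answer must exclude all sets but one, which gives the bound. ∎

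### S.4 Proofs of Lemma 1, Theorem 3 and Corollary 1

*Lemma 1.* For $j\notin S$, the pair $(Y,X_{-j})$ is independent of $R_j$, so $D_j=0$.

Suppose that $D_j\to0$ along a sequence of models with $j\in S$. After relabeling and passing to a subsequence, the model type, the design type, $j$ and the set $S'$ of inputs used are fixed. We may also assume that the weights and subgroup probabilities converge, and that the noise laws converge weakly. Subgroups of limiting probability zero are discarded.

Under (A2), the input laws converge along a further subsequence, and the limits obey the same density bounds.

Under (A1), both $\operatorname{Cov}(X_{S'})$ and its inverse have diagonal entries at most $B$, and $\operatorname{Var}R_j\in[1/B,B]$. So $(X_{S'},R_j)$ has a subsequential Gaussian limit. In this limit $\operatorname{Cov}(X_{S'})$ is nonsingular, $\operatorname{Var}R_j>0$, and $X_{S'}-R_je_j$ is independent of $R_j$. These are the only properties used in S.2 and S.3 to prove dependence.

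Let $\tilde R_j$ be an independent copy of $R_j$. Then

$$I_j=\tfrac12E\big[\mu_K(X)-\mu_K\{X+(\tilde R_j-R_j)e_j\}\big]^2$$

converges along the subsequence. Thus $I_j\ge\delta$ in the limit, and $j$ is relevant there. By Theorem 1 or 2, some covariance in (4), with $A\subset S'$, is nonzero in the limit. By right continuity, we may take it at a continuity point of the distribution functions involved. Weak convergence of $(Y,X_{S'},R_j)$ then contradicts $D_j\to0$. ∎

*Theorem 3.* Below, $C$ denotes constants depending only on $H$ and $B$, and $\varepsilon_n$ is small.

Suppose first that the residuals are estimated. Let $\hat\Sigma$ be the second moment matrix of the first half of the sample. By Bernstein's inequality, $\|\hat\Sigma-\Sigma\|_{\max}\le C\varepsilon_n$ with probability at least $1-1/(2nP)$. After $m$ Frank–Wolfe steps the optimization error is at most $C\max_l\hat\Sigma_{ll}/m$ (Jaggi, 2013, Theorem 1). Comparing empirical and population risks on the $\ell_1$ ball, as in Greenshtein and Ritov (2004), gives for a new observation

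$$E(\hat R_j-R_j)^2\le2(1+B)^2\|\hat\Sigma-\Sigma\|_{\max}+Cn^{-1/2}\le C\varepsilon_n.$$

The density of $R_j$ is at most $\sqrt B$. So, for all $t$ and $\eta>0$,

$$\Pr\{1(\hat R_j\le t)\ne1(R_j\le t)\}\le C\eta+C\varepsilon_n/\eta^2.$$

Taking $\eta=\varepsilon_n^{1/3}$ shows that replacing $R_j$ by $\hat R_j$ changes (4) by at most $C\varepsilon_n^{1/3}$. For independent inputs with $\hat R_j=X_j$, it causes no change.

An empirical distribution function based on $m$ observations in $\mathbb R^p$ has uniform error exceeding $u$ with probability at most $C_pe^{-mu^2}$ (Kiefer, 1961). Apply this to $(Y,X_A,\hat R_j)$, conditionally on the first half, and take a union bound over the $O(P^{q+1})$ pairs $(j,A)$. With total probability at least $1-1/(nP)$,

$$\max_j|\hat D_j-D_j|\le C\varepsilon_n^{1/3}.$$

By Lemma 1, $\hat S=S$ on this event once

$$C\varepsilon_n^{1/3}<\varepsilon_n^{1/4}<\kappa/2. \tag{10}$$

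This holds when $C_0$ is large enough. ∎

*Corollary 1.* Pad the model with zero weights and zero probabilities so that it has $B$ subgroups, $B$ inputs and $H$ units per network. The parameters, including the noise variance, then range over a compact semialgebraic set. Both $I_j$ and

$$Q_j=\int_{[-1,1]^2}\big|Ee^{iuY+ivX_j}-Ee^{iuY}Ee^{ivX_j}\big|^2\,du\,dv$$

are real analytic in the parameters. The characteristic functions here are entire. So $Q_j=0$ implies independence, and then $I_j=0$ by Theorem 1.

The Łojasiewicz inequality states that continuous subanalytic functions $f,g$ on a compact subanalytic set with $\{f=0\}\subset\{g=0\}$ satisfy $|g|^b\le C|f|$ for some $b,C>0$ (Bierstone and Milman, 1988, Theorem 6.4). Thus $I_j^b\le CQ_j$.

By Hoeffding's covariance identity and Chebyshev's inequality, the difference inside $Q_j$ has modulus at most $2\int\min(D_j,C/y^2)\,dy\le C\sqrt{D_j}$. Hence $I_j^b\le CD_j$, and we may take $\kappa=\delta^b/C$. Now (10) gives the result with $a=8b$. ∎

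### S.5 Proof of Theorem 4

Let $Y_0=Y-EY$ and $T_j=\sup_t|\operatorname{Cov}\{Y_0^2,1(X_j\le t)\}|$. Then $T_j=0$ for $j\notin S$.

For $j\in S$, write $Y_0=W_1+W_2+W_3$, with each term centered:

- $W_1$ collects the at most $B$ units fed by $j$.
- $W_2$ collects the at most $B^3$ other units that share an input with them.
- $W_3$ collects the remaining units and the noise.

The term $W_3$ is independent of $(X_j,W_1)$, and $(W_2,W_3)$ is independent of $X_j$. Therefore

$$E(Y_0^2\mid X_j)=E\{(W_1+W_2)^2\mid X_j\}+\text{constant}.$$

So $T_j$ is determined by a network with at most $B+B^3$ units and $B(B+B^3)$ inputs, in which $j$ still has importance at least $\delta$. Such networks form a compact set. On it $T_j$ is continuous and, by Theorem 1(ii), positive. Hence $T_j\ge\kappa'(B,\delta)>0$.

In the rest of the proof, $C$ depends only on $B$. The function $\mu$ has at most $BH$ nonzero partial derivatives, each bounded by $B^3$. By Gaussian concentration, $Y_0/\sqrt H$ has sub-Gaussian norm at most $C$.

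Apply Bernstein's inequality to $H^{-1}Y_0^2\,1(X_j\le t)$ at $n+1$ values of $t$, including $\pm\infty$, chosen so that its expectation increases in equal steps. Monotonicity in $t$ extends the bound to all $t$. Replacing $EY$ by $\bar Y$ costs at most $2|\bar Y_0|\,n^{-1}\sum_i|Y_{0i}|+\bar Y_0^2$, which the same tail bounds control by $CH\varepsilon_n$. A union bound gives

$$\max_j|\hat T_j-T_j|\le CH\varepsilon_n$$

with probability at least $1-1/(nP)$. For $C_2$ large enough, $CH\varepsilon_n<(H\varepsilon_n)^{1/2}<\kappa'/2$, and the result follows. ∎
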